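\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bs{\boldsymbol}
\def\ii{\mathrm{i}}
\def\TV{\mathrm{TV}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Degrees of Freedom of Co-prime Arrays with Unknown Noise Power:
Sharp Limits for Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Eldar and Nehorai proved that total variation minimization finds up to $MN/2$ separated sources with a co-prime array when the noise power is known. The program that they implement is different: it treats the noise power as a variable, and it leaves the sign of the spectrum free. We determine the limits of this program for uncorrelated sources, positive noise power and half-wavelength unit spacing. Given exact covariances up to lag $n$, it recovers every scene of at most $n/2$ sources, with no separation condition, and it fails on $\lfloor n/2\rfloor+1$ equispaced sources. For $n=MN$ the count $MN/2$ is therefore sharp. Using every lag of the array raises it only to $\lfloor (MN+M-1)/2\rfloor$. For equispaced sources with small independent jitter we prove a phase transition at $2n/3$ sources. The admissible jitter is a fraction of the spacing that depends on the relative distance to the threshold, but not on $n$. We also show that a worst-case covariance error of order $n^{-1/3}$ can make the program miss every source of a scene with unit total power and separation $2/n$. These limits belong to the program: with a positivity constraint, exact data give the classical $n$ sources.
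\end{abstract}

\section{Introduction}

A co-prime array with $O(M+N)$ sensors measures the spatial covariance at all lags up to $MN$ \cite{coprime}. Direction of arrival (DOA) estimators use these lags to locate more sources than there are sensors. Subspace estimators do so by applying MUSIC \cite{music} after spatial smoothing \cite{comusic}. Tan, Eldar and Nehorai \cite{TEN} proposed instead to minimize the total variation (TV) norm of the spatial spectrum, following the super resolution theory of \cite{SuperRes,SuperNoise}. With $n=MN$, they proved that up to $n/2$ sources are recovered when the normalized directions are $2/n$ apart. They also proved a stability bound, and they reported more degrees of freedom than MUSIC in simulations.

The theorems of \cite{TEN} assume that the noise power is known. In that setting it is understood how to improve them. For complex amplitudes and large $n$, separation $1.26/n$ suffices \cite{FG}, and a converse is given in \cite{FD}. For positive amplitudes, such as source powers, TV minimization recovers any $n$ spikes without separation \cite{DG}. The reason is that the covariance at lag zero fixes the total mass, so every minimizer is automatically positive.

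The algorithm in Section IV of \cite{TEN}, which is the one used in their experiments, estimates the noise power together with the spectrum. The noise variable absorbs lag zero, and none of the results above applies. We are not aware of an earlier recovery theorem for this program. We show that recovery is governed by one extremal problem for trigonometric polynomials, and we obtain the following limits for exact data.

\begin{center}
\begin{tabular}{lll}
\hline
Scenes to be recovered & Largest number of sources & Theorem\\
\hline
every scene & exactly $\lfloor n/2\rfloor$ & \ref{thm:worst}\\
every scene, using all lags of the array & exactly $\lfloor (MN+M-1)/2\rfloor$ & \ref{thm:alllags}\\
at least one scene & exactly $n-1$ & \ref{thm:best}\\
equispaced with small random jitter, $n\to\infty$ & transition at $2n/3$ & \ref{thm:jitter}\\
independent uniform locations, $n\to\infty$ & between $n/2$ and $\alpha_0n$, with $\alpha_0<1$ & \ref{thm:iid}\\
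\hline
\end{tabular}
\end{center}

Thus the constants $n/2$ and $2/n$ of \cite{TEN}, which are loose for the program analyzed there, are sharp up to rounding for the program implemented there. We also show that the deterministic estimate behind their stability theorem carries over when the number of sources is at most a fixed fraction below $n/2$. Under the separation condition alone, its constant must grow at least like $n^{1/3}$.

Several ingredients are known. The use of dual certificates is standard \cite{SuperRes,DG}. Our worst-case certificate is the MUSIC null spectrum, whose interpolation property is studied in \cite[Thm.~3.1]{CHKW} and the references there; here its mean value is what matters. The extremal problem was solved for one prescribed zero by Callahan \cite{Callahan}, and its largest value for $n$ zeros is given by an inequality of Saff and Sheil-Small \cite{SS}. One counterexample uses Clark measures \cite{Clark}. Finally, the Carath\'eodory--Fej\'er--Pisarenko decomposition \cite{Pisarenko,Georgiou} recovers $n$ sources with unknown noise power by enforcing positivity. Our results measure the price of relying on sparsity without it.

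Section \ref{sec:model} sets up the program and the recovery criterion. Section \ref{sec:dof} treats the worst and best scenes, and Section \ref{sec:random} treats random scenes. Section \ref{sec:noise} turns to inexact covariances. Section \ref{sec:example} works out an example on the array simulated in \cite{TEN}.

We write $\mathbb T=\mathbb R/\mathbb Z$ and measure all separations around this circle. The space of real trigonometric polynomials of degree at most $n$ on $\mathbb T$ is $\cP_n$. The mean of a periodic function $p$ is $\langle p\rangle$, and the mean of a periodic sequence is denoted by $\avg$. Bold letters are vectors and operators, and $\bs u^*$ is the conjugate transpose.

\section{Co-prime Arrays and Unknown Noise Power}\label{sec:model}

\subsection{The Signal Model}

Let $M,N\ge2$ be co-prime. The sensors lie at $Mjd$ for $0\le j\le N-1$ and at $Nj'd$ for $0\le j'\le 2M-1$, where $d$ is half the wavelength. There are $K$ uncorrelated sources with directions $\theta_k$ and powers $s_k>0$, in white noise of power $\sigma^2>0$. Put $\tau_k=(1-\sin\theta_k)/2$. We call $s=\sum_k s_k\delta_{\tau_k}$ a \emph{scene}, and we assume that its support $\cT\subset\mathbb T$ has $K$ distinct points.

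Fix $n\ge2$ such that the array contains all lags up to $n$. The theorems of \cite{TEN} use $n=MN$. After a known phase correction, the covariances at these lags form the vector
\begin{equation}\label{eq:data}
\bs r=\bs Fs+\sigma^2\bs w+\bs e,\qquad
(\bs F\mu)_l=\int e^{-2\pi\ii l\tau}\,d\mu(\tau),\quad |l|\le n .
\end{equation}
Here $\bs w$ is the unit vector at $l=0$, and $\bs e$ is the error due to finitely many snapshots. The program of \cite[Sec.~IV]{TEN} is\footnote{The primal display in \cite{TEN} has the opposite sign on the noise term. We use the sign in their Lagrangian, their dual program and the proof of their Lemma IV.1, which is the one consistent with the signal model.}
\begin{equation}\label{eq:prog}
\min_{\mu,\ v\ge0}\ \|\mu\|_\TV\quad\text{s.t.}\quad\|\bs F\mu+v\bs w-\bs r\|_2\le\epsilon,
\end{equation}
where $\mu$ ranges over complex measures on $\mathbb T$. We say that a scene is \emph{recovered} if $(s,\sigma^2)$ is the unique solution when $\bs e=\bs 0$ and $\epsilon=0$.

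We will often use the fact that a fine enough comb looks like white noise:
\begin{equation}\label{eq:comb}
\bs F\Big(\sum_{j=0}^{Q-1}\delta_{\tau+j/Q}\Big)=Q\bs w\qquad\text{for every integer }Q>n .
\end{equation}
Equivalently, the average of $p\in\cP_n$ over such a comb equals $\langle p\rangle$.

\subsection{A Recovery Criterion}

Call $q\in\cP_n$ a \emph{strict certificate} for a finite set if $\langle q\rangle=0$, $-1<q\le1$, and $q=1$ on the set. Its vector $\bs u$ of Fourier coefficients satisfies
\[
\bs u^*\bs F\mu=\int q\,d\mu,\qquad \bs u^*\bs w=0,\qquad 0<\|\bs u\|_2\le1 .
\]
The first lemma will identify both correct and incorrect solutions.

\begin{lemma}\label{lem:cert}
Let $s'$ be a positive measure whose support has a strict certificate $q$ with coefficients $\bs u$. Suppose that
\[
\bs r=\varsigma\big(\bs Fs'+\epsilon\bs u/\|\bs u\|_2\big)+v'\bs w,\qquad \varsigma\in\{1,-1\},\quad v'\ge0 .
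\]
Then $(\varsigma s',v')$ is the unique solution of \eqref{eq:prog}.
\end{lemma}

\noindent\textbf{Proof:} This pair is feasible. For any feasible $(\mu,v)$, write $\bs F\mu+v\bs w=\bs r+\bs z$ with $\|\bs z\|_2\le\epsilon$. Then
\[
\|\mu\|_\TV\ge\varsigma\,\mathrm{Re}\int q\,d\mu
=\|s'\|_\TV+\epsilon\|\bs u\|_2+\varsigma\,\mathrm{Re}[\bs u^*\bs z]\ge\|s'\|_\TV .
\]
Equality in the last step forces $\bs z=-\varsigma\epsilon\bs u/\|\bs u\|_2$, so $\bs F(\mu-\varsigma s')=(v'-v)\bs w$. Equality in the first step forces $\mu$ to live on $Z=\{q=1\}$. This set has at most $n$ points, since the zeros of $1-q$ have even order. The polynomial $1-q$ vanishes on $Z$ and has mean one, so integrating it against $\mu-\varsigma s'$ gives $v=v'$. The Vandermonde columns indexed by $Z$ are independent, and hence $\mu=\varsigma s'$. $\square$

Now define
\begin{equation}\label{eq:m}
m(\cT)=\max\{\langle p\rangle:\ p\in\cP_n,\ 0\le p\le1,\ p=0\text{ on }\cT\}.
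\end{equation}
By compactness, the maximum is attained and $m$ is upper semicontinuous in the source locations.

\begin{lemma}\label{lem:crit}
Let $\bs e=\bs 0$ and $\epsilon=0$. If $m(\cT)>1/2$, the scene is recovered. If $m(\cT)<1/2$, then $(s,\sigma^2)$ is not a solution of \eqref{eq:prog}. Neither conclusion depends on the powers.
\end{lemma}

\noindent\textbf{Proof:} If $m(\cT)>1/2$ and $p$ attains \eqref{eq:m}, then $1-p/m(\cT)$ is a strict certificate, and Lemma \ref{lem:cert} applies.

Conversely, let $(s,\sigma^2)$ be a solution. The constraint $v\ge0$ is inactive because $\sigma^2>0$. By convexity, $s$ therefore has least norm among all real measures with the same coefficients at $1\le|l|\le n$. By the Hahn--Banach and Riesz theorems, this least norm equals
\[
\max\Big\{\int q\,ds:\ q\in\cP_n,\ \langle q\rangle=0,\ |q|\le1\Big\}.
\]
A maximizer must equal one on $\cT$. Then $p=(1-q)/2$ shows that $m(\cT)\ge1/2$. $\square$

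\noindent\textbf{Remark:} The criterion also governs consistency as the number of snapshots grows. Suppose that $\bs e\to\bs 0$ and $\epsilon\to0$. Adding the density $\sum_le_le^{2\pi\ii l\tau}$ to a solution for exact data gives a feasible point, at an extra cost of at most $\|\bs e\|_2$. By lower semicontinuity of the norm, every weak-$*$ limit of solutions is therefore a solution for exact data. The estimates converge to $s$ if $m(\cT)>1/2$, and no subsequence does so if $m(\cT)<1/2$.

\section{Degrees of Freedom and Resolution}\label{sec:dof}

\subsection{The Worst Scene}

To obtain strict failure for well separated sources, we need a quadrature rule that is almost equispaced but unbalanced. It is constructed in the Appendix.

\begin{lemma}\label{lem:clark}
Let $K\ge n/2+1$. Arbitrarily close to any equispaced set of $K$ points, there is a set $\cT$ of $K$ points and a probability measure $\zeta$ on $\mathbb T$ with $\bs F\zeta=\bs w$ and $\zeta(\cT)>1/2$.
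\end{lemma}

Let $\mathcal G=\{j/(n+1):0\le j\le n\}$.

\begin{theorem}\label{thm:worst}
Consider \eqref{eq:prog} with exact data and $\epsilon=0$.
\begin{enumerate}
\item[(a)] Every set of $K\le n$ points satisfies $m(\cT)\ge1-K/(n+1)$, with equality if $\cT\subset\mathcal G$. In particular, every scene with $K\le n/2$ is recovered.
\item[(b)] If $K>n/2$, no scene of $K$ equispaced sources is recovered.
\item[(c)] If $K\ge n/2+1$, every neighborhood of an equispaced support contains a nonempty open set of supports with $m(\cT)<1/2$.
\item[(d)] If $(n+1)/2<K\le n$, $\cT\subset\mathcal G$ and all powers equal one, the unique optimal measure is $-\sum_{\tau\in\mathcal G\setminus\cT}\delta_\tau$.
\end{enumerate}
Consequently, all scenes with separation at least $\Delta$ are recovered if and only if
\[
\Delta>\frac1{\lfloor n/2\rfloor+1}.
\]
\end{theorem}

\noindent\textbf{Proof:} (a) Let $\bs b(\tau)=(e^{2\pi\ii l\tau})_{l=0}^n$. Let $\bs P$ project onto the orthogonal complement of the $K$ independent vectors $\bs b(\tau_k)$. The MUSIC null spectrum
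\[
p(\tau)=\frac{\bs b(\tau)^*\bs P\bs b(\tau)}{n+1}
\]
lies in $\cP_n$, takes values in $[0,1]$ and vanishes on $\cT$. Since $\int\bs b\bs b^*d\tau=\bs I$, its mean is $\mathrm{tr}\,\bs P/(n+1)=1-K/(n+1)$. This exceeds $1/2$ when $K\le n/2$. If $\cT\subset\mathcal G$, averaging any admissible $p$ over $\mathcal G$ gives the matching upper bound.

(b) For $0<t\le\min_ks_k$ put $\mu=s-t\sum_{j=0}^{2K-1}\delta_{\tau_1+j/(2K)}$. By \eqref{eq:comb}, the pair $(\mu,\sigma^2+2Kt)$ is feasible. We have removed mass $Kt$ from $\cT$ and placed negative mass $Kt$ elsewhere, so $\|\mu\|_\TV=\|s\|_\TV$.

(c) Take $\cT$ and $\zeta$ from Lemma \ref{lem:clark}. Every admissible $p$ has $\langle p\rangle=\int p\,d\zeta\le1-\zeta(\cT)<1/2$. By upper semicontinuity, $m<1/2$ on a neighborhood of $\cT$.

(d) Let $s'=\sum_{\tau\in\mathcal G\setminus\cT}\delta_\tau$. By \eqref{eq:comb}, $\bs r=-\bs Fs'+(\sigma^2+n+1)\bs w$. The measure $s'$ has at most $n/2$ atoms, so by (a) its support has a strict certificate. Apply Lemma \ref{lem:cert} with $\varsigma=-1$.

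Finally, separation greater than $1/(\lfloor n/2\rfloor+1)$ forces $K\le n/2$. Part (b) gives a failing scene with exactly that separation. $\square$

\noindent\textbf{Remark:} In the worst case, separation helps only by limiting the number of sources. Any $\lfloor n/2\rfloor$ sources are recovered however close they are, while one more source can defeat the program at the largest possible spacing.

\subsection{Using All Lags of the Array}

The array also measures many lags beyond $MN$. They add little to the guarantee, and a different sparsity penalty does not help.

\begin{theorem}\label{thm:alllags}
Extend $\bs F$ and $\bs r$ to all lags of the co-prime array, with exact data and $\epsilon=0$. Then \eqref{eq:prog} recovers every scene of at most $K$ sources if and only if $K\le(MN+M-1)/2$. This condition remains necessary if one minimizes any penalty $\sum_k\varphi(|a_k|)$, with $\varphi\ge0$, over finite sums $\sum_ka_k\delta_{t_k}$ with amplitudes of unrestricted sign.
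\end{theorem}

\noindent\textbf{Proof:} Put $Q=MN+M$. We first verify the known fact (see \cite{QZA}) that $Q$ is the first missing lag. For $0\le l<Q$, choose $0\le j\le N-1$ such that $N$ divides $l+Mj$. Then $j'=(l+Mj)/N<2M$, so $l=Nj'-Mj$ is a lag. Sufficiency follows from Theorem \ref{thm:worst}(a) with $n=Q-1$, because further exact constraints only shrink the feasible set.

The differences within the first subarray, and those of the form $Mj-Nj'$, are smaller than $Q$. The differences within the second subarray are multiples of $N$, and $Q$ is not. If $Q=Nj'-Mj$, then $M$ divides $j'$, so $j'\le M$ and $Q\le MN$, a contradiction. The aperture is less than $2Q$, so no nonzero multiple of $Q$ is a lag. Thus \eqref{eq:comb} holds at every lag of the array.

Place unit sources on $\lceil Q/2\rceil$ points of a comb of order $Q$. Amplitudes $-1$ on the other $\lfloor Q/2\rfloor$ points, with noise power $\sigma^2+Q$, give the same data at no greater penalty. $\square$

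\subsection{The Best Scene}

We return to the lags $|l|\le n$.

\begin{theorem}\label{thm:best}
There is a recovered scene with $K$ sources if and only if $K\le n-1$.
\end{theorem}

\noindent\textbf{Proof:} If $K>n$, the only admissible polynomial in \eqref{eq:m} is zero. If $K=n$, a nonzero admissible polynomial has the form $|R(e^{2\pi\ii\tau})|^2$, where $R$ has degree $n$ and all its zeros on the unit circle. For such $R$, Saff and Sheil-Small \cite{SS} proved that $\langle|R|^2\rangle\le\frac12\max|R|^2$ on the circle, with equality only if the zeros are equispaced. So either $m(\cT)<1/2$, or Theorem \ref{thm:worst}(b) applies.

Now consider $q\in\cP_n$ near $q_0=\cos2\pi n\tau$. It has exactly $2n$ critical points, and its critical values $c_0,\dots,c_{2n-1}$ depend smoothly on $q$. The derivative of this map at $q_0$ is evaluation at the points $j/(2n)$, which is onto $\mathbb R^{2n}$. Hence there is a smooth curve $q_t$ with
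\[
c_0=1-2nt,\qquad c_{2k}=1\quad(1\le k<n),\qquad c_{2k+1}=-1+t\quad(0\le k<n).
\]
Averaging over the points $j/(2n)$ gives $\langle q_t\rangle=\avg_jc_j+O(t^2)=-t/2+O(t^2)$. For small $t>0$, the polynomial $(1-q_t)/2$ takes values in $[0,1]$, has $n-1$ distinct zeros, and has mean greater than $1/2$. By Lemma \ref{lem:crit}, every scene supported on these zeros is recovered. $\square$

\section{Randomly Located Sources}\label{sec:random}

\subsection{A Phase Transition at Two Thirds}

Degrees of freedom are commonly tested on almost equispaced sources, as in \cite[Sec.~VI]{TEN}. We model such scenes by
\begin{equation}\label{eq:jitter}
\tau_k=\frac{k+\eta\xi_k}{K},\qquad k=0,\dots,K-1,
\end{equation}
where the $\xi_k\in[-1,1]$ are i.i.d.\ with mean zero and variance $\nu>0$. For $K>n/2$ and $\eta=0$, the proof of Theorem \ref{thm:worst}(b) gives a tie between the scene and a competitor. The next theorem says how the jitter breaks this tie.

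\begin{theorem}\label{thm:jitter}
For $0<\kappa<1/6$ there are $\eta_0,c,C>0$, depending only on $\kappa$ and $\nu$, with the following property. For $0<\eta\le\eta_0$, the support \eqref{eq:jitter} satisfies, with probability at least $1-Ce^{-cn}$,
\begin{align*}
m(\cT)&\ge\tfrac12+c\eta^2&&\text{if}\quad n/2<K\le(2/3-\kappa)n,\\
m(\cT)&\le\tfrac12-c\eta&&\text{if}\quad K\ge(2/3+\kappa)n .
\end{align*}
On this event, and for all choices of the powers, the scene is recovered in the first case and is not a minimizer in the second.
\end{theorem}

The number $2/3$ arises as follows. A certificate must be close to $\cos2\pi K\tau$, with a phase modulation that moves its $K$ peaks onto the sources. Interpolating $K$ unrelated displacements requires a modulation of degree $K/2$, so the certificate needs degree $3K/2$.

We regard $\xi$ as a $K$-periodic sequence. For such a sequence $y$, put $\hat y(\omega)=\avg_ky_ke^{-2\pi\ii\omega k}$, where $\omega\in\{0,1/K,\dots,1-1/K\}$. For a smooth $1$-periodic function $\beta(\omega)=\sum_j\beta_je^{2\pi\ii j\omega}$, Parseval's identity gives
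\begin{equation}\label{eq:form}
\Lambda_\beta(y,\xi):=\sum_\omega\beta(\omega)\hat y(\omega)\overline{\hat\xi(\omega)}
=\sum_j\beta_j\avg_k(y_{k+j}\xi_k).
\end{equation}
In particular,
\begin{equation}\label{eq:formbound}
|\Lambda_\beta(y,\xi)|\le\Big(\sum_j|\beta_j|\Big)\avg|y| .
\end{equation}
Randomness enters only through the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:conc}
If $\beta\ge0$ is not identically zero, then $\Lambda_\beta(\xi,\xi)\ge\nu\langle\beta\rangle/2$ with probability at least $1-Ce^{-cK}$, where $c,C>0$ depend only on $\beta$ and $\nu$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:jitter}:} Use the variable $x=2\pi K\tau$ and put $h=2\pi\eta$. The sources lie at $x_k=2\pi k+h\xi_k$. The space $\cP_n$ becomes the space of real $2\pi K$-periodic functions with frequencies in $[-n/K,n/K]$. All constants below depend only on $\kappa$ and $\nu$, and $h$ is taken small in terms of them.

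\smallskip
\noindent\emph{1) Below the threshold.} Here $n/K\ge3/2+\kappa$. Fix a smooth even function $\chi\ge0$ that is supported in $[-\frac12-\kappa,\frac12+\kappa]$ and satisfies $\sum_j\chi(\omega+j)=1$. Then $g(x)=\int\chi(\omega)e^{\ii\omega x}d\omega$ is a real Schwartz function with $g(0)=1$ and $g(2\pi k)=0$ for $k\ne0$. For a real $K$-periodic sequence $y$ and a real $2K$-periodic sequence $z$, set
\[
\Phi_y(x)=\sum_{k\in\mathbb Z}y_k\,g(x-2\pi k),\qquad
\Psi_z(x)=\sum_{j\in\mathbb Z}z_j\,g(2x-2\pi j).
\]
Then $\Phi_y(2\pi k)=y_k$ and $\Psi_z(\pi j)=z_j$. Since $\chi(0)=1$, we have $\langle\Psi_z\rangle=\avg z$. The frequencies of $\Phi_y$ and $\Psi_z$ are bounded by $\frac12+\kappa$ and $1+2\kappa$, respectively. These functions and their first two derivatives are bounded by $C\|y\|_\infty$ and $C\|z\|_\infty$. Therefore
\begin{equation}\label{eq:ansatz}
q(x)=\cos x+h\,\Phi_y(x)\sin x+h^2\Psi_z(x)
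\end{equation}
belongs to $\cP_n$, and $\langle q\rangle=h^2\avg z$.

Let $\phi_k=\Phi_\xi(2\pi k+\pi)$ be the jitter interpolated to the midpoints. Poisson summation gives
\[
\hat\phi(\omega)=e^{\ii\pi\omega}H(\omega)\hat\xi(\omega),\qquad H(\omega)=\sum_j(-1)^j\chi(\omega+j).
\]
Here $|H|\le1$ and $H(1/2)=0$. Apply Lemma \ref{lem:conc} with $\beta=1-H^2$. With the required probability,
\begin{equation}\label{eq:gain}
\avg\xi^2-\avg\phi^2=\Lambda_\beta(\xi,\xi)\ge4c_1,\qquad c_1=\nu\langle\beta\rangle/8 .
\end{equation}

Fix $z_{2k+1}=\phi_k^2/2+c_1$. We choose the remaining $2K$ unknowns $y_k$ and $z_{2k}$ so that $q'(x_k)=0$ and $q(x_k)=1$. Taylor expansion of \eqref{eq:ansatz} at $2\pi k$ gives
\begin{align*}
h^{-1}q'(x_k)&=y_k-\xi_k+E_k,\\
h^{-2}(q(x_k)-1)&=z_{2k}+\xi_ky_k-\xi_k^2/2+\tilde E_k .
\end{align*}
The errors $E_k,\tilde E_k$ are affine in the unknowns and are bounded by $Ch(1+\|y\|_\infty+\|z\|_\infty)$. Without them the system is triangular, and its inverse has norm at most $2$ on $\ell_\infty$. For small $h$, a Neumann series therefore gives a solution with
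\[
y_k=\xi_k+O(h),\qquad z_{2k}=-\xi_k^2/2+O(h),
\]
uniformly in $k$ and $K$.

We check that $|q|\le1$. The difference $q-\cos x$ and its first two derivatives are $O(h)$. Hence $|q|<1$ outside the intervals $|x-\pi j|\le\pi/4$. For $j=2k$, the function $q$ is positive and concave on the interval, so its maximum there is $q(x_k)=1$. For $j=2k+1$, we have $q<0$ and $q''\ge1/2$ on the interval, while $q'(\pi j)=O(h)$. The minimum is thus attained at a point $x=\pi j+ht$ with $t=O(1)$. At such a point
\[
q(x)=-1+h^2\big(t^2/2-\phi_kt+z_{2k+1}\big)+O(h^3)
=-1+h^2\big((t-\phi_k)^2/2+c_1\big)+O(h^3)>-1 .
\]

Finally, \eqref{eq:gain} gives
\[
\langle q\rangle=\frac{h^2}2\Big(\frac{\avg\phi^2-\avg\xi^2}2+c_1+O(h)\Big)\le-\frac{c_1h^2}4 .
\]
Thus $p=(1-q)/2$ is admissible in \eqref{eq:m}, and $m(\cT)\ge1/2+c_1h^2/8$.

\smallskip
\noindent\emph{2) Above the threshold.} Here $n/K\le3/2-\kappa$. Let $p$ attain \eqref{eq:m}, and put
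\[
q=1-2p,\qquad f=q-\cos x,\qquad D=h^2+\max\{\langle q\rangle,0\}.
\]
We will show that $D\ge ch$. Write $f=\sum_\omega f_\omega e^{\ii\omega x}$, where $|\omega|\le3/2-\kappa$. We have $q(x_k)=1$ and $q'(x_k)=0$. Bernstein's inequality gives $|q''|\le9/4$.

We first show that $f$ is small. Let $\gamma_j=1-(-1)^jq(\pi j)=|f(\pi j)|\in[0,2]$. Expansion at $x_k$ gives $\gamma_{2k}\le9h^2/8$. Since $2K>n$, the average of $q$ over the points $\pi j$ is $\langle q\rangle$. This says that $\avg_k\gamma_{2k+1}-\avg_k\gamma_{2k}=2\langle q\rangle$, and so
\begin{equation}\label{eq:l1}
\avg_j|f(\pi j)|\le2D .
\end{equation}
A nonnegative function $G$ on $\mathbb R$ with $|G''|\le B$ satisfies $(G')^2\le2BG$. Applied to $1\pm q$, this gives $f'(\pi j)^2=q'(\pi j)^2\le9\gamma_j/2$. Also $f(\pi j)^2\le2\gamma_j$.

For $\omega\in[0,2)\cap K^{-1}\mathbb Z$, the discrete Fourier coefficients of the sequences $f(\pi j)$ and $f'(\pi j)$ are
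\[
f_\omega+f_{\omega-2}\qquad\text{and}\qquad\ii\omega f_\omega+\ii(\omega-2)f_{\omega-2}.
\]
This $2\times2$ system has bounded entries and a determinant of modulus $2$. By Parseval's identity and \eqref{eq:l1},
\begin{equation}\label{eq:l2}
\langle f^2\rangle\le C\avg_j\big(f(\pi j)^2+f'(\pi j)^2\big)\le CD .
\end{equation}

Next we show that the slopes of $f$ record the jitter. Since $f'(x_k)=\sin(h\xi_k)$, we can write
\[
f'(2\pi k)=h\xi_k+\rho_k,\qquad|\rho_k|\le h^3+h\max_{|x-2\pi k|\le\pi}|f''(x)| .
\]
The square of this maximum is at most a constant times the integral of $(f'')^2+(f''')^2$ over the same interval. The frequencies of $f$ are bounded, so averaging over $k$ and using \eqref{eq:l2} gives
\begin{equation}\label{eq:rho}
\avg|\rho|\le h^3+Ch\sqrt D\le CD .
\end{equation}

We now use the lack of bandwidth. If $|\omega-1/2|<\kappa$, the only frequencies of $f$ that can be congruent to $\omega$ modulo one are $\omega$ and $\omega-1$. Put $a_k=f(2\pi k)$ and $b_k=f(2\pi k+\pi)$. Then
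\[
\hat a(\omega)=f_\omega+f_{\omega-1},\qquad\hat b(\omega)=e^{\ii\pi\omega}(f_\omega-f_{\omega-1}).
\]
The sequence $f'(2\pi k)$ has coefficient $\ii\omega f_\omega+\ii(\omega-1)f_{\omega-1}$, and therefore
\begin{equation}\label{eq:alias}
h\hat\xi(\omega)=\ii\big(\omega-\tfrac12\big)\hat a(\omega)+\tfrac\ii2e^{-\ii\pi\omega}\hat b(\omega)-\hat\rho(\omega).
\end{equation}
Fix a nonzero smooth $\beta\ge0$ supported in $|\omega-1/2|<\kappa$, and extend it periodically. Multiply \eqref{eq:alias} by $\beta(\omega)\overline{\hat\xi(\omega)}$ and sum over $\omega$. Each term on the right has the form \eqref{eq:form} with a fixed smooth multiplier. By \eqref{eq:formbound}, \eqref{eq:l1} and \eqref{eq:rho},
\[
h\,\Lambda_\beta(\xi,\xi)\le C\big(\avg|a|+\avg|b|+\avg|\rho|\big)\le CD .
\]
Lemma \ref{lem:conc} now gives $D\ge c_2h$ with the required probability. For $h\le c_2/2$ it follows that $1-2m(\cT)=\langle q\rangle\ge c_2h/2$.

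In both cases $K>n/2$, so the exceptional probability is exponentially small in $n$. Lemma \ref{lem:crit} gives the statements about recovery. $\square$

\subsection{Independent Uniform Sources}

The program also loses a constant fraction of the degrees of freedom on sources with no lattice structure.

\begin{theorem}\label{thm:iid}
There are absolute constants $\alpha_0<1$, $c>0$ and $n_0$ such that the following holds. If $n\ge n_0$, $\alpha_0n\le K\le n$, and the $\tau_k$ are independent and uniform on $\mathbb T$, then $m(\cT)<1/2$ with probability at least $1-e^{-cn}$.
\end{theorem}

We use McDiarmid's inequality \cite{McD}. If a function of $K$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by $t$ or more in a given direction with probability at most $\exp(-2t^2/(Kb^2))$.

\noindent\textbf{Proof:} An admissible $p$ satisfies $|p(x+\ii y)|\le e^{2\pi n|y|}$ and has a zero of order at least two at each source. Jensen's formula on the disc of radius $R/(2n)$ about $\tau$ gives
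\[
p(\tau)\le e^{-2S_R(\tau)},\qquad
S_R(\tau)=\sum_k\log^+\frac R{2n|\tau-\tau_k|}-R .
\]
Hence $m(\cT)\le\langle G_L\rangle$ for every positive integer $L$, where $G_L=\min\{1,e^{-2S_1},\dots,e^{-2S_L}\}$.

For fixed $\tau$, the numbers $2n|\tau-\tau_k|$ are independent and uniform on $[0,n]$. If $n\to\infty$ and $K/n\to1$, those in $[0,L]$ converge in total variation to a Poisson process of rate one. So $\mathbb E\langle G_L\rangle$ converges to the expectation $J_L$ of $G_L$ for that process.

For the Poisson process, $S_R+R$ is a sum of a Poisson$(R)$ number of independent standard exponential variables. Thus $S_R/\sqrt{2R}$ converges in law to a standard normal variable. By Fatou's lemma, the event $\{\limsup_RS_R/\sqrt R\ge1\}$, taken along integers, has positive probability. The points in any bounded interval contribute only $O(\log R)$ to $S_R$, so this is a tail event and has probability one. Therefore $J_L\to0$ as $L\to\infty$.

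Fix $L$ with $J_L<1/8$. There are then $\alpha_0<1$ and $n_0$ such that $\mathbb E\langle G_L\rangle\le1/4$ whenever $n\ge n_0$ and $\alpha_0n\le K\le n$. Moving one source changes $G_L\in[0,1]$ only on a set of measure at most $2L/n$. McDiarmid's inequality gives $\Pr(\langle G_L\rangle\ge1/2)\le\exp(-n/(32L^2))$. $\square$

\section{Extension: Inexact Covariances}\label{sec:noise}

Let $\mathcal K_f$ be the Fej\'er kernel with integral one and cut-off $f>n$. The stability theorem of \cite{TEN} rests on the following result, which is established in the proof of \cite[Thm.~1.2]{SuperNoise}. If $n\ge128$, $s$ has separation at least $2/n$, and $\|\mu\|_\TV\le\|s\|_\TV$, then
\begin{equation}\label{eq:CFG}
\|\mathcal K_f*(\mu-s)\|_{L_1}\le C_0(f/n)^2\,\|\bs F(\mu-s)\|_2
\end{equation}
for an absolute constant $C_0$. With known noise power and $\|\bs e\|_2\le\epsilon$, the last norm is at most $2\epsilon$. With unknown noise power it can be much larger.

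\begin{theorem}\label{thm:noise}
\begin{enumerate}
\item[(a)] Let $m=m(\cT)>1/2$ and $\|\bs e\|_2\le\epsilon$. Every solution $(\mu,v)$ of \eqref{eq:prog} satisfies $|v-\sigma^2|\le2\epsilon/(2m-1)$. If also $n\ge128$ and the separation is at least $2/n$, then
\[
\|\mathcal K_f*(\mu-s)\|_{L_1}\le\frac{4C_0}{2m-1}\frac{f^2}{n^2}\,\epsilon
\le\frac{4C_0(n+1)}{n+1-2K}\frac{f^2}{n^2}\,\epsilon .
\]
\item[(b)] There is an absolute constant $C$ such that the following holds for all large $n$, with $\epsilon=Cn^{-1/3}$. There are a scene of total power one with separation at least $2/n$, and a conjugate symmetric error with $\|\bs e\|_2\le\epsilon$, for which the unique optimal measure is negative. Its norm is at least $1/2$, and all its atoms are at distance at least $1/(2n)$ from $\cT$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof:} (a) Put $t=v-\sigma^2$. The true pair is feasible, so $\|\mu\|_\TV\le\|s\|_\TV$ and $\|\bs F(\mu-s)+t\bs w\|_2\le2\epsilon$. Let $q\in\cP_n$ satisfy $|q|\le1$ and $q=1$ on $\cT$. Then $\mathrm{Re}\int q\,d(\mu-s)\le0$, and the Cauchy--Schwarz inequality gives
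\[
t\langle q\rangle\ge\mathrm{Re}\int q\,d(\mu-s)+t\langle q\rangle\ge-2\epsilon .
\]
Take $q=1$, and then $q=1-2p$ with $p$ optimal in \eqref{eq:m}. This gives $-2\epsilon\le t\le2\epsilon/(2m-1)$, and hence $\|\bs F(\mu-s)\|_2\le4\epsilon/(2m-1)$. Now apply \eqref{eq:CFG} and Theorem \ref{thm:worst}(a), noting that the separation forces $K\le n/2$.

(b) We keep the sources close to alternate points of $\mathcal G$ by inserting an occasional longer gap. Put $Q=n+1$, $L=\lceil n^{2/3}\rceil$ and $K=\lfloor n/(2+1/L)\rfloor$. For $0\le k<K$ let
\[
g_k=\frac{2k+\lfloor k/L\rfloor}Q,\qquad d_k=\frac{2(k\bmod L)}{nQ},\qquad\tau_k=g_k+d_k .
\]
Within a block of $L$ indices, consecutive sources are exactly $2/n$ apart. Since $g_{K-1}\le(Q-3)/Q$, every other gap, including the last, is at least $3/Q-2(L-1)/(nQ)$. This is at least $2/n$ once $n\ge2L$. Define
\[
s=\frac1K\sum_k\delta_{\tau_k},\qquad s_g=\frac1K\sum_k\delta_{g_k},\qquad s'=\frac1K\sum_k\delta_{g_k+1/Q}.
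\]

Let $\bs F_0$ be $\bs F$ with its output at lag zero replaced by zero. By Parseval's identity, a measure on $\mathcal G$ with weights $c_j$ satisfies
\begin{equation}\label{eq:pars}
\Big\|\bs F_0\sum_jc_j\delta_{j/Q}\Big\|_2^2\le2Q\sum_j|c_j|^2 .
\end{equation}
In particular $\|\bs F_0s'\|_2\le3$ for large $n$. The supports of $s_g$ and $s'$ are disjoint, and together they omit $Q-2K=O(n^{1/3})$ points of $\mathcal G$. So \eqref{eq:comb} and \eqref{eq:pars} give $\|\bs F_0(s_g+s')\|_2=O(n^{-1/3})$. Expanding $e^{-2\pi\ii ld_k}$ in a power series and applying \eqref{eq:pars} to each term gives
\[
\|\bs F_0(s-s_g)\|_2\le\sqrt{2Q/K}\,\big(e^{2\pi n\max_kd_k}-1\big)=O(n^{-1/3}).
\]
Hence $\|\bs F_0(s+s')\|_2\le\varrho:=C_1n^{-1/3}$ for an absolute constant $C_1$.

Since $K\le n/2$, the support of $s'$ has a strict certificate. Let $\bs u$ be its coefficient vector, and put $\tilde{\bs u}=\bs u/\|\bs u\|_2$. Set $\epsilon=25\varrho$ and
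\[
\bs r=-(1-2\varrho)\bs Fs'-\epsilon\tilde{\bs u}+(\sigma^2+2-2\varrho)\bs w .
\]
By Lemma \ref{lem:cert}, the unique optimal measure is $-(1-2\varrho)s'$. For large $n$ it has the stated norm and distance from $\cT$.

It remains to bound the error in \eqref{eq:data}. We have $\bs e=\bs a-\epsilon\tilde{\bs u}$, where $\bs a=2\varrho\bs F_0s'-\bs F_0(s+s')$, so $\bs e$ is conjugate symmetric. Moreover $\|\bs a\|_2\le7\varrho$. Since $\bs u^*\bs F_0s'=1$ and $\|\bs u\|_2\le1$, we also have $\mathrm{Re}[\tilde{\bs u}^*\bs a]\ge2\varrho-\varrho=\varrho$. Therefore
\[
\|\bs e\|_2^2\le49\varrho^2-2\epsilon\varrho+\epsilon^2\le\epsilon^2 .\qquad\square
\]

\noindent\textbf{Remark:} In part (b) the total masses of $\mu$ and $s$ differ by more than one, so $\|\mathcal K_f*(\mu-s)\|_{L_1}\ge1$. Take $f=2n$. A bound $C(n)(f/n)^2\epsilon$ that holds for all $2/n$-separated scenes and all $\|\bs e\|_2\le\epsilon$ then requires $C(n)\ge cn^{1/3}$. Part (a) gives $C(n)=O(n)$. The error in (b) is chosen adversarially, and we do not claim that it is typical of sample covariances.

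\section{A Worked Example}\label{sec:example}

The simulations of \cite{TEN} use $M=3$, $N=5$ and $n=17$. With exact data and $\epsilon=0$, the program recovers any $8$ sources, and using all lags does not improve this guarantee. Nine equispaced sources are not recovered. With ten sources, the true scene fails to be a minimizer on an open set of almost equispaced supports. No scene of $17$ sources is recovered from the consecutive lags.

Those simulations use a fixed $\epsilon>0$ and a second pruning stage, so they do not conflict with these statements. There are, however, scenes for which no choice of $\epsilon$ helps. Place $15$ unit sources at the points $j/18$ with $j\notin\{0,6,12\}$, and let $s'=\delta_0+\delta_{1/3}+\delta_{2/3}$. The exact data are
\[
\bs r=-\bs Fs'+(\sigma^2+18)\bs w .
\]
The polynomial $q(\tau)=\frac15\sum_{j=1}^5\cos(6\pi j\tau)$ is a strict certificate for the support of $s'$. Its coefficients satisfy $\bs Fs'=3\bs w+30\bs u$ and $\|\bs u\|_2=1/\sqrt{10}$. With $t=\epsilon/(3\sqrt{10})$, we can therefore write
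\[
\bs r=-\big((1-t)\bs Fs'+\epsilon\bs u/\|\bs u\|_2\big)+(\sigma^2+18-3t)\bs w .
\]
For $t<1$, Lemma \ref{lem:cert} shows that the unique optimal measure is $-(1-t)s'$. For $t\ge1$ the zero measure is feasible. So for every $\epsilon\ge0$ the optimal measure misses all fifteen sources, and if it is nonzero it marks three empty directions. MUSIC with spatial smoothing finds all fifteen from the same data.

\section{Conclusions and Future Work}

When the noise power is unknown and the sign of the spectrum is free, TV minimization on exact lags up to $n$ is guaranteed to find exactly $\lfloor n/2\rfloor$ sources. For slightly jittered equispaced sources the limit is $2n/3$, and for the most favorable scenes it is $n-1$. Constraining $\mu\ge0$ turns the exact program into the Pisarenko decomposition, which recovers any $n$ sources. This constraint is redundant for exact data when the noise power is known, and it doubles the guaranteed degrees of freedom when the noise power is unknown.

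Three questions remain open. We have not located the threshold for independent uniform sources within $[n/2,\alpha_0n]$. We do not know how the threshold $2n/3$ moves when the jitter is large. The worst-case stability constant at separation $2/n$ is determined here only between the orders $n^{1/3}$ and $n$.

\appendix

\noindent\textbf{Proof of Lemma \ref{lem:clark}:}

For $0<a<1$ consider the Blaschke product $B(z)=z^{2K-1}(z-a)/(1-az)$. Write $B(e^{\ii\theta})=e^{\ii\psi(\theta)}$, with the phase chosen so that
\[
e^{\ii\psi(\theta)/2}=e^{\ii K\theta}(1-ae^{-\ii\theta})^{1/2}(1-ae^{\ii\theta})^{-1/2}.
\]
Then $\psi'=|B'|>0$ and $\psi(\theta+2\pi)=\psi(\theta)+4\pi K$. Let $\vartheta$ be the inverse function of $\psi$.

For real $t$, the function $(e^{\ii t}+B)/(e^{\ii t}-B)$ has positive real part in the unit disc. On the circle it is purely imaginary, apart from simple poles where $B=e^{\ii t}$. Its Herglotz measure $\zeta_t$, which is a Clark measure \cite{Clark}, therefore has mass $1/|B'|$ at each pole and no other mass. Viewed on $\mathbb T$, it has the atoms $\vartheta(t+2\pi j)/(2\pi)$ with masses $\vartheta'(t+2\pi j)$, for $0\le j<2K$. The function equals $1+O(z^{2K-1})$ at the origin. So $\zeta_t$ is a probability measure whose Fourier coefficients vanish for $1\le|l|\le2K-2$. As $n\le2K-2$, we have $\bs F\zeta_t=\bs w$.

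Let $\cT_t$ be the set of atoms with even $j$, and let
\[
W(t)=\zeta_t(\cT_t)=\sum_{k=0}^{K-1}\vartheta'(t+4\pi k).
\]
Then $W(t)+W(t+2\pi)=1$. A change of variables and the binomial series give
\[
\int_0^{4\pi}W(t)e^{\ii t/2}\,dt=\int_0^{2\pi}e^{\ii\psi(\theta)/2}\,d\theta
=2\pi\sum_{j\ge0}\Big[\binom{1/2}{K+j}(-a)^{K+j}\Big]\Big[\binom{-1/2}j(-a)^j\Big].
\]
In each term the first bracket is negative and the second is positive, so the integral is nonzero. Hence $W$ is not identically $1/2$, and $W(t)>1/2$ for some $t$.

As $a\to0$, the difference $\psi(\theta)-2K\theta$ tends to zero uniformly. All gaps of $\cT_t$ therefore tend to $1/K$, uniformly in $t$. Rotations preserve the identity $\bs F\zeta_t=\bs w$, so $\cT_t$ can be placed arbitrarily close to any given equispaced set. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:conc}:}

We have $\mathbb E|\hat\xi(\omega)|^2=\nu/K$, so $\mathbb E\Lambda_\beta(\xi,\xi)$ is $\nu$ times a Riemann sum of $\beta$. It is at least $3\nu\langle\beta\rangle/4$ once $K\ge K_0(\beta)$. By \eqref{eq:form}, changing one $\xi_k$ changes $\Lambda_\beta(\xi,\xi)$ by at most $4K^{-1}\sum_j|\beta_j|$. McDiarmid's inequality bounds the probability of a downward deviation of $\nu\langle\beta\rangle/4$ by $e^{-cK}$. The constant $C$ covers the case $K<K_0$. $\square$

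\end{document}
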